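\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\def\eee{\mathrm{e}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Trel}{\tau_{\rm rel}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}

\title{A Threshold for the Convergence of NNI Markov Chains for Phylogenetic Reconstruction on Closely Related Species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Markov chains for phylogenetic reconstruction that move by nearest neighbor interchange (NNI). The data are $N$ Jukes--Cantor characters from a single tree on $n$ taxa whose branch lengths are of order $\eps$. \v{S}tefankovi\v{c} and Vigoda proved that a chain based on subtree pruning-and-regrafting (SPR) mixes rapidly for small $\eps$ and large $N$, and asked whether the same is true for NNI. We show that it is not, and we locate the sequence length at which NNI can first fail. For $\eps\le cn^{-8}$ and $C\eps^{-1}\ln(1/\eps)\le N\le n^{-4}\eps^{-2}$, the NNI chain mixes in polynomial time for every generating tree. This holds for the Metropolis chain on topologies together with continuous branch lengths, so no oracle for maximized or integrated likelihoods is needed. In contrast, there is a fixed tree on which every reversible NNI chain needs $N^{-O(1)}\exp(\Omega(\eps^2N))$ steps. The obstacle disappears if a constant number of local changes are proposed at once: the chain then mixes in polynomial time however large $N$ is, and every wrong topology is improved by three NNI moves. The upper bounds come from a folding argument for the likelihood. The lower bound comes from a local maximum that is created by the characters with two substitutions.
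\end{abstract}

\section{Introduction}

We ask whether Markov Chain Monte Carlo (MCMC) algorithms for phylogeny can rely on small changes to the tree. The model is defined in Section \ref{sec:model} and the Markov chains in Section \ref{sec:chains}. Section \ref{sec:results} reviews earlier work and states our theorems.

A tree, or topology, is an unrooted tree with leaves $1,\dots,n$, where $n\ge4$, whose internal vertices have degree three. An edge is \emph{terminal} if it meets a leaf and \emph{internal} otherwise. Each edge defines a \emph{split} of the leaves into two \emph{sides}, and a tree is determined by its splits. A \emph{cherry} is a pair of leaves with a common neighbor. See \cite{SS} for background.

\subsection{Evolutionary Model and Likelihood}
\label{sec:model}

We use the Jukes--Cantor model on the colors $\Omega=\{0,1,2,3\}$. Along an edge of duration $t$, the probability of ending in a given new color, divided by the probability of ending in the old one, is
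\[ x=\frac{1-\eee^{-4t/3}}{1+3\eee^{-4t/3}}=t/3+O(t^2). \]
We call $x$ the \emph{length} of the edge. A labeling of the vertices by colors \emph{cuts} an edge if its endpoints differ. The weight of the labeling is the product of the lengths of the edges it cuts. For a character $y\in\Omega^n$, let $Z_y(T,x)$ be the total weight of the labelings of $T$ that extend $y$, and let $\nu_y$ be the distribution on these labelings proportional to weight. The probability of $y$ is
\begin{equation}\label{eq:mu}
\mu_{T,x}(y)=\tfrac14\,Z_y(T,x)\prod_{f\in E(T)}(1+3x_f)^{-1}.
\end{equation}
We write $\partial_f$ for $\partial/\partial x_f$. The polynomial $Z_y$ has nonnegative coefficients and is affine in each variable, and $x_f\partial_f\ln Z_y=\nu_y(f\text{ is cut})$.

The data are $N$ independent characters $y_1,\dots,y_N$ from $\mu_{T^*,x^*}$. The log-likelihood is $\ell(T,x)=\sum_i\ln\mu_{T,x}(y_i)$. Under the prior $\rho$ the topology is uniform, and the lengths are independent with a fixed positive $C^2$ density $\psi$ on $[0,x_{\max}]$, where $x_{\max}<1$. This covers uniform and truncated exponential priors on $t$. The posterior is $\pi(dz)\propto\eee^{\ell(z)}\rho(dz)$, where $z=(T,x)$.

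Put $\LL_T=\max_x\ell(T,x)$. By the \emph{weight} $W(T)$ of a topology we mean either $\exp(\LL_T)$ or the integral of $\eee^{\ell(T,x)}$ against the prior on $x$. Our results hold for both choices.

\subsection{NNI Markov Chains}
\label{sec:chains}

An NNI move contracts an internal edge and expands the resulting vertex in one of the two other ways. The new edge inherits the length of the old one, and all other lengths are kept. An \emph{elementary proposal} is, with equal probability, a uniformly random NNI move, or the replacement of a uniformly random length by a sample from $\psi$. From the state $z$, the chain $\MM_k$ stays put with probability $1/2$, and otherwise does the following.
\begin{enumerate}
\item Choose $r$ uniformly from $\{1,\dots,k\}$.
\item Obtain $z'$ from $z$ by $r$ successive elementary proposals.
\item Move to $z'$ with probability $\min\{1,\eee^{\ell(z')-\ell(z)}\}$.
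\end{enumerate}
Elementary proposals are reversible for $\rho$, so $\MM_k$ is reversible for $\pi$. The chain $\MM_1$ is the basic NNI sampler. A step takes $O(nN)$ arithmetic operations by the pruning algorithm \cite{F81}.

We also consider chains on topologies alone, with stationary distribution proportional to $W$. An SPR move has \emph{radius at most three} if it consists of at most three NNI moves, each of which slides the same subtree one step. This is a symmetric relation, and a tree has at most $112n$ such neighbors. The \emph{Short SPR Chain} proposes each of them with probability $1/(250n)$ and accepts a move from $T$ to $T'$ with probability $\min\{1,W(T')/W(T)\}$.

The relaxation time $\Trel$ is the inverse of the spectral gap. The mixing time is the number of steps needed to come within variation distance $1/2\eee$ of stationarity. Suppose $\MM_k$ starts at an arbitrary topology with lengths drawn from the prior. Outside an event of probability $O(n/N)$ all lengths are at least $1/N$, and there the initial density with respect to $\pi$ is $\exp(O(nN\ln N))$. So for $N\gg n$ the chain mixes from such a start in $O(\Trel\, nN\ln N)$ steps.

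\subsection{Results on MCMC with Local Moves}
\label{sec:results}

The relative merits of NNI and larger rearrangements have been studied experimentally, e.\,g., in \cite{LMHLR,WM,JFY}. Much of the rigorous work concerns the uniform distribution on trees, where there are no data; see \cite{DH,FT}. Mossel and Vigoda \cite{MV} and \v{S}tefankovi\v{c} and Vigoda \cite{SV07} proved exponentially slow mixing for data from a mixture of trees. Clancy, Lyu and Roch \cite{CLR} showed, in the two-state model on the correct topology, that the log-likelihood is strongly concave near the true lengths, and that coordinate ascent converges from a nearby start.

The closest work is that of \v{S}tefankovi\v{c} and Vigoda \cite{SV}. They consider any reversible four-state model and a single generating tree with sufficiently short branches. Given sufficiently many characters (exponentially many in $n$), they prove rapid mixing for a heat bath chain with unrestricted SPR moves. That chain evaluates $W$ at every step. They leave open whether their theorem holds for NNI, and in particular whether NNI can be slow where SPR is provably fast.

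The leading term of the log-likelihood, which is a parsimony score, does not answer this question. It has plateaus on which no NNI move is a strict improvement \cite{SV}. Related phenomena were found by Urheim, Ford and St.~John \cite{UFS} for parsimony on perfect data, and by Collienne and Matsen \cite{CM} for the Robinson--Foulds distance. But a Markov chain can walk across a plateau. What matters is whether the lower-order terms turn the plateau into a barrier.

Our first theorem bounds the height and the width of all barriers.

\begin{theorem}\label{thm:fast}
For all $\alpha,\delta\in(0,1)$ and every prior as above there are $c,C>0$ with the following property. Let $T^*$ be any tree on $n$ taxa with lengths $x^*_e\in[\alpha\eps,\eps]$, and suppose that
\[ \eps\le cn^{-8}\qquad\text{and}\qquad N\ge C\eps^{-1}\ln(1/\eps). \]
With probability at least $1-\delta$ over the data, all of the following hold.
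\begin{enumerate}
\item $\Trel(\MM_1)\le N^C\exp\left(Cn^4\eps^2N\ln(1/\eps)\right)$. In particular, $\Trel(\MM_1)\le N^{2C}$ if $N\le n^{-4}\eps^{-2}$.
\item $\Trel(\MM_{16})\le N^C$.
\item From every $T\ne T^*$, some SPR move of radius at most three leads to a tree $T'$ with $\LL_{T'}\ge\LL_T+c\eps N$. If $N\ge Cn\eps^{-1}\ln(1/\eps)$, the Short SPR Chain has mixing time at most $Cn^3\ln(1/\eps)$ from every start.
\end{enumerate}
\end{theorem}

Our second theorem shows that barriers of height $\eps^2N$ do occur. An \emph{NNI chain} is any Markov chain that changes the topology by at most one NNI move per step and is reversible for $\pi$, or for the distribution on topologies proportional to $W$. It may change the lengths in any way.

\begin{theorem}\label{thm:slow}
There are trees $T^*\ne T_0$ on $301$ taxa, numbers $w_e\in(0,1)$ for $e\in E(T^*)$, and $c,C,\eps_0>0$ with the following property. Let $0<\eps<\eps_0$, $x^*_e=\eps w_e$ and $N\ge C\eps^{-2}$. With probability at least $1-\exp(-c\eps^2N)$ over the data, every NNI neighbor $T'$ of $T_0$ satisfies
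\[ \LL_{T'}\le\LL_{T_0}-c\eps^2N, \]
and every NNI chain has $\Trel\ge N^{-C}\exp(c\eps^2N)$.
\end{theorem}

The ratios of the branch lengths in Theorem \ref{thm:slow} are fixed before $\eps$ is chosen. The example therefore satisfies the hypotheses of \cite[Theorem 1]{SV} for small $\eps$ and large $N$. On the same data the SPR chain mixes in a time that does not grow with $N$, and every NNI chain takes time exponential in $N$. This answers the question of \cite{SV}.

Together the theorems show that, in the worst case, the transition occurs at $N=\eps^{-2}$ up to a factor $\ln(1/\eps)$ and factors depending on the size of the tree. This is the sequence length at which characters with two substitutions first appear. Thus adding data from the correct model can turn a polynomial-time sampler into an exponential-time one. We have not optimized the exponents or the size of the example. Unlike \cite{SV}, we treat only the Jukes--Cantor model.

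We prove Theorem \ref{thm:fast} in Section \ref{sec:fast} and Theorem \ref{thm:slow} in Section \ref{sec:slow}. Section \ref{sec:discussion} lists some questions that remain.

\section{Proof of Rapid Mixing}
\label{sec:fast}

\subsection{Overview}

In this section, constants depend only on $\alpha$, $\delta$ and $\psi$. The constants $c$ and $C$ of Theorem \ref{thm:fast} are chosen last.

A character has \emph{type} $e\in E(T^*)$ if it has two color classes and they are the sides of $e$. It is \emph{irregular} if it is not constant and has no type. Let $m_e$, $h$ and $M$ count the characters of type $e$, the irregular characters and all nonconstant characters. These three kinds have probability at least $2\alpha\eps$, at most $18n^2\eps^2$ and at most $6n\eps$, respectively. By the Chernoff and Markov inequalities, with probability at least $1-\delta$,
\begin{equation}\label{eq:data}
m_e\ge m:=\alpha\eps N\ \text{ for all }e,\qquad M\le12n\eps N,\qquad h\le36n^2\eps^2N/\delta.
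\end{equation}
We use nothing else about the data. For a constant $C_0\ge64$ fixed in Lemma \ref{lem:long}, put
\[ \lambda=C_0n\eps,\qquad u=\alpha\eps/24,\qquad G=\{T^*\}\times[u,\lambda]^{E(T^*)}, \]
\[ \Delta_0=\ln N+n^4\eps^2N\ln(1/\eps). \]
By the choice of $c$ and $C$, both $n^8\eps$ and $\Delta_0/(\eps N)$ are smaller than any constant we need. Also $n\le1/\eps\le N$.

The next lemma is the core of the proof. From every state outside $G$, a bounded number of steps leads uphill, and the way there does not dip far.

\begin{lemma}\label{lem:escape}
There are constants $C_1,c'>0$ for which the following holds. Let $C_1\Delta_0\le\Delta\le c'\eps N$, and let $z_0=(T,x)\notin G$ have positive lengths. For some $r\le16$, with probability at least $N^{-C_1}$, successive elementary proposals from $z_0$ produce $z_1,\dots,z_r$ such that
\begin{equation}\label{eq:escape}
\ell(z_i)\ge\ell(z_0)-800\Delta\ \text{ for all }i\le r,\qquad \ell(z_r)\ge\ell(z_0)+\Delta,
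\end{equation}
and the topology of $z_r$ is $T$ or differs from $T$ by an SPR move of radius at most three.
\end{lemma}

In Section \ref{sec:likelihood} we replace $\ell$ by a two-color function $F$. In Section \ref{sec:folding} we find the uphill route for $F$ and deduce Lemma \ref{lem:escape}. In Section \ref{sec:gap} we combine it with log-concavity on $G$.

\subsection{Analyzing Likelihood}
\label{sec:likelihood}

We first dispose of states with a \emph{long} edge, meaning one of length more than $\lambda$. Shortening a suitable long edge helps the constant characters more than it hurts the others.

\begin{lemma}\label{lem:long}
Let $C_0$ be large enough. If $(T,x)$ has a long edge, then it has a long edge $f$ such that replacing $x_f$ by any value in $[x_f/2,\,x_f/2+1/N]$ increases $\ell$ by at least $n\eps N$.
\end{lemma}

\begin{proof}
Contract the edges that are not long. In the resulting tree, every vertex of degree at most two contains a leaf of $T$. Let $f$ be the last edge of a longest path. One endpoint of $f$ has degree one. The other contains a leaf of $T$ or has a second neighbor of degree one. So $f$ lies on a path $\Gamma$ between two leaves of $T$ that has at most one other long edge.

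A character can be generated by opening each edge $g$ independently with probability $\theta_g=(1-x_g)/(1+3x_g)$ and coloring the open clusters independently and uniformly. Let $q$ be the number of open clusters of $T\setminus f$ that contain leaves. The probability of a constant character is $p=U+\theta_fV$, where
\[ U=\mathbb{E}[4^{1-q}],\qquad V=3\,\mathbb{E}[4^{1-q};\ \text{both ends of $f$ are joined to leaves in }T\setminus f]. \]
Since $4^{1-q}$ increases with the set of open edges, Harris's inequality \cite{Harris} gives $V\ge3U\prod_{g\in\Gamma\setminus f}\theta_g$. The product is bounded below in terms of $x_{\max}$, because $n\lambda$ is small. Also $p\le4U$ and $d\theta_f/dx_f\le-1/4$. Hence $\partial_f\ln p\le-c_0$ for all values of $x_f$, where $c_0>0$ depends only on $x_{\max}$.

The constant characters therefore gain at least $(N-M)c_0\lambda/4$. By \eqref{eq:mu}, every other character loses at most $\ln2$. The lemma follows from \eqref{eq:data}.
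\end{proof}

For $e\in E(T^*)$, color one side of $e$ by $+$ and the other by $-$. Let $Y_e(T,x)$ be the total weight of the extensions to $T$ that use only these two colors. Define
\[ F(T,x)=\sum_{e\in E(T^*)}m_e\ln Y_e(T,x)-3N\sum_{f\in E(T)}x_f. \]
Unlike the parsimony approximation of \cite{SV}, this function keeps the full dependence on the lengths. As a result its error is of second order in $\eps$.

\begin{lemma}\label{lem:surrogate}
If all lengths lie in $(0,3\lambda]$, then
\[ \ell(T,x)=-N\ln4+F(T,x)+\sum_{y_i\ \mathrm{irregular}}\ln Z_{y_i}(T,x)+O(n^4\eps^2N). \]
\end{lemma}

\begin{proof}
We have $\sum_f\ln(1+3x_f)=3\sum_fx_f+O(n\lambda^2)$. A nonconstant labeling that extends a constant character $y$ cuts at least three edges, so $Z_y=1+O(n^3\lambda^3)$.

Let $y$ have type $e$, and consider an extension in which some vertex $v$ has a color that does not occur in $y$. Give the monochromatic component of $v$ the color of one of its neighbors. This uncuts a nonempty set $J$ of edges and cuts no new edge. The original labeling can be recovered from the new one, $v$, $J$ and the old color of $v$. So these extensions have total weight at most
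\[ 2n\Big(\prod_f(1+x_f)-1\Big)Z_y=O(n^2\lambda)Z_y, \]
and $\ln Z_y=\ln Y_e+O(n^2\lambda)$. Since $M\le\lambda N$, the total error is $O(n^2\lambda^2N)$.
\end{proof}

\subsection{Analyzing the Function $F$ by Folding}
\label{sec:folding}

We will see that each edge of $T$ that the data support points toward some part of $T^*$. If two nearby edges point the same way, it pays to join them and let them share a new edge. If this never happens, then $T=T^*$. The idea is borrowed from Stallings' foldings of graphs \cite{Stallings}, where a map between trees that admits no fold is injective.

\begin{lemma}\label{lem:route}
Let $c'$ be small enough and $0<\Delta\le c'\eps N$. Let $(T,x)\notin G$ have all lengths in $(0,\lambda]$. There is a sequence of at most seven operations, each a change of one length or an NNI move, along which $F$ never falls more than $768\Delta$ below $F(T,x)$, and after which $F\ge F(T,x)+2\Delta$. The lengths stay in $[0,2\lambda]$. The NNI moves, if any, form an SPR move of radius at most three. All edges outside a set $R$ of size at most nine keep their lengths and endpoints.
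\end{lemma}

\begin{proof}
Put $s=m/(12N)=\alpha\eps/12$. If $\xi_e\ge0$ and $\sum_em_e\xi_e\ge12N$, then Bernoulli's inequality gives
\begin{equation}\label{eq:gain}
\sum_em_e\ln(1+s\xi_e)-3Ns\ \ge\ m\ln\Big(1+\frac sm\sum_em_e\xi_e\Big)-\frac m4\ \ge\ \frac m3.
\end{equation}
We choose $c'$ so that $m\ge3000\Delta$. For an edge $f$ of $T$ let
\[ \sigma_f=\frac1{3N}\sum_em_e\,\partial_f\ln Y_e,\qquad\text{so that}\qquad\partial_fF=3N(\sigma_f-1). \]

\emph{Changing one length.} Adding $s$ to $x_f$ multiplies $Y_e$ by $1+s\,\partial_f\ln Y_e$. By \eqref{eq:gain} we are done if some $\sigma_f\ge4$. Assume that $\sigma_f<4$ for all $f$.

Suppose that $f$ has the same split as some $e\in E(T^*)$, and write $Y_e=Y^0+x_fY^1$. Then $Y^1\ge1$. A labeling counted in $Y^0$ cuts at least two edges, so $Y^0\le4n^2\lambda^2$. Thus $4>\sigma_f\ge\alpha\eps/(3x_f+12n^2\lambda^2)$, which gives
\begin{equation}\label{eq:true}
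x_f\ge u\quad\text{whenever the split of $f$ is a split of }T^*.
\end{equation}
In particular $T\ne T^*$, since $(T,x)\notin G$.

Call $f$ \emph{slack} if $\sigma_f\le1/2$, and \emph{tight} otherwise. While a slack edge is shortened to $3x_f/4$, each $\partial_f\ln Y_e$ grows by a factor of at most $4/3$. So $\partial_fF\le-N$ throughout, and $F$ gains at least $Nx_f/4$. We may therefore assume that every slack edge $f$ satisfies
\begin{equation}\label{eq:slack}
x_f<8\Delta/N<u,\qquad\text{and hence}\qquad\sum_em_e\,x_f\partial_f\ln Y_e\le12\Delta.
\end{equation}
By \eqref{eq:true}, all terminal edges are tight.

\emph{Pointing and folds.} The following definitions apply to any tree with lengths in $(0,\lambda]$, binary or not. Let $H$ be a side of a split of $T^*$. Color the leaves in $H$ by $+$ and the rest by $-$. Let $v$ be an internal vertex and $g$ an edge at $v$. In the subtree beyond $g$, let $A_g(H)$ be the weight of the two-color labelings that give the far endpoint of $g$ the color $+$, divided by the weight of those that give it $-$. If that endpoint is a leaf, $A_g(H)$ is $\infty$ or $0$, and formulas are read as limits. Put
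\[ \phi_g(H)=\ln\frac{A_g(H)+x_g}{1+x_gA_g(H)},\qquad\Phi(H)=\sum_{g\ni v}\phi_g(H),\qquad B_g(H)=\eee^{\Phi(H)-\phi_g(H)}. \]
The map $A\mapsto(A+x)/(1+xA)$ is increasing. By induction from the leaves,
\begin{equation}\label{eq:mono}
\phi_g(H^c)=-\phi_g(H),\qquad\text{and}\qquad\phi_g(H)\le\phi_g(H')\ \text{ if }H\subseteq H'.
\end{equation}
If $H$ is a side of $e$, then as a function of $x_g$,
\begin{equation}\label{eq:r}
Y_e\propto1+x_gr_g,\qquad\text{where}\quad r_g=\frac{A_g(H)+B_g(H)}{1+A_g(H)B_g(H)}.
\end{equation}

Let $L=1/(2\lambda)$ and $b=\ln L>0$. We say that $g$ \emph{points to $H$} at $v$ if $A_g(H)\ge2L$ and $B_g(H)\le1/(2L)$. In that case $g$ points to $H^c$ at its other endpoint (if that is internal), and
\begin{equation}\label{eq:point}
\phi_g(H)\ge b,\qquad\Phi(H)-\phi_g(H)\le-b.
\end{equation}
An edge $g$ points to some side provided that
\begin{equation}\label{eq:points}
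\sum_em_e\,\partial_g\ln Y_e\ge3N/8.
\end{equation}
Indeed, some $e$ then has $r_g\ge3N/(8M)\ge4L$. Choose the side $H$ of $e$ for which $A_g\ge B_g$. Then $r_g\le2A_g$ and $r_g\le2/B_g$, as required.

Two edges $g,g'$ at $v$ form a \emph{fold} if, for some side $H$,
\begin{equation}\label{eq:fold}
\phi_g(H)+\phi_{g'}(H)\ge2b\qquad\text{and}\qquad\Phi(H)-\phi_g(H)-\phi_{g'}(H)\le-2b.
\end{equation}
We use two claims, whose proofs follow this one.

\begin{claim}\label{claim:fold}
Suppose that $d\ge3$ distinct edges $g_1,\dots,g_d$ at $v$ point to $H_1,\dots,H_d$, and that no two of them form a fold. Then $d=3$ and the $H_i$ are pairwise disjoint.
\end{claim}

\begin{claim}\label{claim:path}
If $T$ has a slack edge, then there is a path $K$ of one, two or three slack edges that is incident with at least four tight edges.
\end{claim}

\emph{There is a slack edge.} Suppose not. Then every edge satisfies \eqref{eq:points}. For each edge $g$ at each internal vertex $v$, choose a side $H_{v,g}$ to which it points, with complementary choices at the two ends of an internal edge.

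Suppose two edges at $v$ form a fold for a side $H$ of $e$, and let $f$ be the third edge at $v$. Then $B_f(H)\ge L^2$ and $\eee^{\phi_f(H)}\le L^{-2}$. The second inequality forces $A_f(H)\le L^{-2}$ and $x_f\le L^{-2}$. By \eqref{eq:r}, $\partial_f\ln Y_e=1/(x_f+1/r_f)\ge L^2/3$. So $\sigma_f\ge\alpha\eps L^2/9\ge4$, which we have excluded. By Claim \ref{claim:fold}, the three sides chosen at each vertex are pairwise disjoint.

It follows by induction that $H_{v,g}$ contains all the leaves beyond $g$. For terminal $g$ this holds because $A_g(H_{v,g})>0$. If $g=vv'$ is internal, the sides chosen for the other two edges at $v'$ are disjoint from $H_{v',g}=H_{v,g}^c$, so they lie in $H_{v,g}$. Applying the conclusion at both ends of an internal edge shows that its split is $\{H_{v,g},H_{v,g}^c\}$. Hence $T=T^*$, a contradiction.

\emph{The route.} Take $K$ from Claim \ref{claim:path}, and fix four tight edges incident with it. Let $Y_e^\circ\le Y_e$ be obtained by setting the lengths on $K$ to zero. For each of the four edges $g$,
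\[ \partial_gY_e\le\partial_gY_e^\circ+\sum_{f\in K}x_f\,\partial_f\partial_gY_e. \]
Multiply by $m_e/Y_e$ and sum over $e$. The left side exceeds $3N/2$. So either $g$ satisfies \eqref{eq:points} for $Y^\circ$, or some $f\in K$ has $\sum_em_ex_f(\partial_f\partial_gY_e)/Y_e\ge3N/8$.

Suppose the second alternative holds for some $g$. Multiply $x_f$ by $32$, and then add $s$ to $x_g$. The first step adds at most $768\Delta$ to the linear penalty in $F$, by \eqref{eq:slack}. The two steps together multiply $Y_e$ by at least $1+32s\,x_f(\partial_f\partial_gY_e)/Y_e$. By \eqref{eq:gain}, the net gain is at least $m/3-768\Delta\ge2\Delta$.

Otherwise, set the lengths on $K$ to zero one at a time. We have $Y_e^\circ\ge(1-p_e)Y_e$, where $p_e=\sum_{f\in K}x_f\partial_f\ln Y_e$. By \eqref{eq:slack}, $\sum_em_ep_e\le36\Delta$, and so each $p_e\le1/2$. Thus $F$ falls by at most $72\Delta$.

The $Y_e^\circ$ are the polynomials of the tree in which $K$ is contracted to a vertex $v$. Four edges at $v$ point to sides, so by Claim \ref{claim:fold} two of them, $g$ and $g'$, form a fold for a side of some $e$. Slide $g$ along $K$, by at most three NNI moves, until $g$ and $g'$ share a vertex. These moves are across edges of length zero and do not change $F$. The third edge $f$ at the shared vertex has length zero, and \eqref{eq:fold} gives $r_f\ge L^2/2$ for $e$. Now set $x_f=s$. Since $mL^2/2\ge12N$, this gains at least $m/3$ by \eqref{eq:gain}. In both cases we take $R$ to consist of $K$ and the edges incident with it.
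\end{proof}

\begin{proof}[Proof of Claim \ref{claim:fold}]
Two sides of splits of $T^*$ are nested, or disjoint, or have disjoint complements. If $H_i\subseteq H_j$ with $i\ne j$, then \eqref{eq:mono} and \eqref{eq:point} show that $g_i,g_j$ form a fold for $H_j$. So no two of the $H_i$ are nested.

Suppose that two of them, say $H_1$ and $H_2$, intersect. Then $H_1^c\subseteq H_2$ and $H_2^c\subseteq H_1$. As $H_3$ lies in neither $H_1$ nor $H_2$, it meets both. So the sets $J_i=H_i^c$, for $i=1,2,3$, are pairwise disjoint. By \eqref{eq:mono}, $\phi_g(J_i)+\phi_g(J_j)\le0$ for every edge $g$ at $v$ and all $i\ne j$. Each $g$ contributes two or three of the values $\phi_g(J_i)$ to
\[ \sum_{i=1}^3\big(\Phi(J_i)-\phi_{g_i}(J_i)\big), \]
so this sum is at most zero. By \eqref{eq:point} it is at least $3b$. This contradiction shows that the $H_i$ are pairwise disjoint.

Suppose $d\ge4$. Then $H_1,\dots,H_4$ are the leaf sets of four disjoint pendant subtrees of the binary tree $T^*$, and some split of $T^*$ has two of them on each side. One of its sides $H$ has $\Phi(H)\le0$. The two edges with $H_i\subseteq H$ form a fold for $H$.
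\end{proof}

\begin{proof}[Proof of Claim \ref{claim:path}]
Take a component of the graph of slack edges. Its vertices are internal in $T$. Call those of degree one in the component \emph{tips}; each tip meets two tight edges. If the component is a single edge, or two tips have a common neighbor in it, we are done.

Otherwise let $v_0v_1v_2v_3\cdots$ be a longest path in the component. The third edge at $v_1$ is tight, since it would otherwise lead to a second tip. If the third edge at $v_2$ is tight, take $K=v_0v_1v_2$. If not, it leads to a vertex $v'$. This vertex meets a tight edge, since it would otherwise be adjacent to two tips. Take $K=v_0v_1v_2v'$.
\end{proof}

The route of Lemma \ref{lem:route} passes through edges of length zero, where an irregular character can be very unlikely. We avoid this by keeping the edges of $R$ slightly longer.

\begin{proof}[Proof of Lemma \ref{lem:escape}]
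If there is a long edge, use Lemma \ref{lem:long}. Otherwise take the route and the set $R$ of Lemma \ref{lem:route}, and let $I=[\lambda^2,\lambda^2+1/N]$. First increase the length of each edge of $R$ by any amount in $I$. Then follow the route, but whenever it assigns a length, add any amount in $I$ to that length. This takes at most $16$ elementary proposals, each of which has the required form with probability $\Omega(1/(nN))$.

Each state visited is a state of the route with at most nine lengths increased. So its value of $F$ is lower than that of the route by at most $27(N\lambda^2+1)$. For an irregular character $y$, the first phase does not decrease $Z_y$. After that phase every edge of $R$ has length at least $\lambda^2$, so every labeling has at least $\lambda^{18}$ times its weight at $z_0$. The irregular characters therefore lose at most $18h\ln(1/\lambda)$. These losses and the error in Lemma \ref{lem:surrogate} total $O(\Delta_0)$, which is at most $\Delta$ when $C_1$ is large.
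\end{proof}

\subsection{Proof of Rapid Mixing: Theorem \ref{thm:fast}}
\label{sec:gap}

Let $z_0\sim\rho$, and let $z_1,z_2,\dots$ be obtained by successive elementary proposals. This sequence is stationary. With $\mathcal{Z}=\int\eee^\ell d\rho$, the Dirichlet form of $\MM_k$ is
\[ \EE_k(\chi)=\frac1{4k\mathcal{Z}}\sum_{r=1}^k\mathbb{E}\left[\min\{\eee^{\ell(z_0)},\eee^{\ell(z_r)}\}\,(\chi(z_0)-\chi(z_r))^2\right]. \]
On $G$ the lengths are nearly independent under the posterior. The Hessian estimate used to show this is an elementary counterpart of the one in \cite{CLR}.

\begin{lemma}\label{lem:local}
If $\chi\in L^2(\pi)$ and $\int_G\chi\,d\pi=0$, then $\int_G\chi^2d\pi\le N^{O(1)}\EE_1(\chi)$.
\end{lemma}

\begin{proof}
Let $1_f$ indicate that $f$ is cut. Then $\partial_f^2\ln Z_y=-(\nu_y(f\text{ is cut})/x_f)^2$, and $\partial_f\partial_g\ln Z_y=\mathrm{Cov}_{\nu_y}(1_f,1_g)/(x_fx_g)$ for $f\ne g$. On $G$, for a constant character no edge is cut with probability $1-O(n^2\lambda^2)$. For a character of type $e$, only $e$ is cut with probability $1-O(n^2\lambda^2/u)$. By \eqref{eq:data}, the log-density $V$ of $\pi$ on $G$ satisfies
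\[ |\partial_f\partial_gV|\le\beta=O(n^5N)\quad(f\ne g), \]
\[ \partial_f^2V\le-\frac m{4\lambda^2}+9N+O(1)\le-\zeta,\qquad\zeta=\Omega\Big(\frac N{n^2\eps}\Big). \]
Let $d=2n-3$. Since $n^8\eps$ is small, $d\beta\le\zeta/2$.

Consider the law of $x_f\in[u,\lambda]$ given the other lengths. By the Brascamp--Lieb inequality \cite{BL}, a $1$-Lipschitz function of $x_f$ has variance at most $1/\zeta$. The derivative of its mean with respect to $x_g$ is its covariance with $\partial_gV$, which is at most $\beta/\zeta$ in absolute value. Hence the Gibbs sampler on $G$, which resamples a random coordinate, contracts the $\ell_1$-Wasserstein distance by a factor $1-1/d+\beta/\zeta\le1-1/(2d)$. A reversible chain on a bounded metric space that contracts by a factor $1-a$ has spectral gap at least $a$ \cite[Proposition 30]{Ollivier}. So the gap of the Gibbs sampler is at least $1/(2d)$.

The conditional density $p$ of $x_f$ is $O(N^2)$, since $|\partial_fV|=O(N^2)$ and $\lambda-u\ge1/N$. So $p(t)p(t')\le O(N^2)\min\{p(t),p(t')\}$. As $\psi$ is bounded above and below, the Dirichlet form of the Gibbs sampler is at most $N^{O(1)}\EE_1(\chi)/\pi(G)$.
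\end{proof}

The remaining step is a continuous version of the uphill path argument that Yang, Wainwright and Jordan \cite{YWJ} used for variable selection.

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Put $\Delta=(C_1+1)\Delta_0$, and let $E_r$ be the event \eqref{eq:escape}. By Lemma \ref{lem:escape}, $\sum_{r\le16}\Pr(E_r\mid z_0)\ge N^{-C_1}$ for almost every $z_0\notin G$. Let $\chi\in L^2(\pi)$, shifted so that $\int_G\chi\,d\pi=0$. Then
\[ \int_{G^c}\chi^2d\pi\le\frac{2N^{C_1}}{\mathcal{Z}}\sum_{r=1}^{16}\mathbb{E}\left[1_{E_r}\eee^{\ell(z_0)}\left((\chi(z_0)-\chi(z_r))^2+\chi(z_r)^2\right)\right]. \]
On $E_r$ we have $\eee^{\ell(z_0)}\le\eee^{-\Delta}\eee^{\ell(z_r)}$. So the terms $\chi(z_r)^2$ contribute at most $32N^{C_1}\eee^{-\Delta}\int\chi^2d\pi\le\frac12\int\chi^2d\pi$, and the other terms contribute at most $128N^{C_1}\EE_{16}(\chi)$. Add the inequality of Lemma \ref{lem:local} and use $\EE_1\le16\EE_{16}$. This gives $\mathrm{Var}_\pi(\chi)\le N^{O(1)}\EE_{16}(\chi)$, which is part 2.

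For part 1, use instead $(\chi(z_0)-\chi(z_r))^2\le16\sum_{i\le r}(\chi(z_{i-1})-\chi(z_i))^2$. On $E_r$ we have $\eee^{\ell(z_0)}\le\eee^{800\Delta}\min\{\eee^{\ell(z_{i-1})},\eee^{\ell(z_i)}\}$. By stationarity, $\mathrm{Var}_\pi(\chi)\le N^{O(1)}\eee^{800\Delta}\EE_1(\chi)$.

For part 3, apply Lemma \ref{lem:escape} with $\Delta=c'\eps N$ to positive length vectors that approach a maximizer on $T\ne T^*$. This gives a neighbor with $\LL_{T'}\ge\LL_T+c'\eps N$. Moving every length by at most $1/N$ toward $x_{\max}/2$ lowers $\ell$ by $O(n)$. So, for either choice of weight,
\begin{equation}\label{eq:laplace}
\LL_T-O(n\ln N)\le\ln W(T)\le\LL_T.
\end{equation}

Let $N\ge Cn\eps^{-1}\ln(1/\eps)$. Every $T\ne T^*$ then has a neighbor at which $\ln W$ is larger by $c'\eps N/2$. Thus $T^*$ exceeds every other tree by this margin. There are at most $(2n)^n$ trees, so $T^*$ has stationary probability at least $0.99$.

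Downhill moves lower the expectation of $\ln W$ by at most $\max_{a>0}a\eee^{-a}<1$ per step. Hence $\ln W$ has drift $\Omega(\eps N/n)$ until the chain reaches $T^*$. Taking all lengths equal to $\eps$ shows that every tree has
\begin{equation}\label{eq:range}
-O(n^2\eps N\ln(1/\eps))\le\LL_T+N\ln4\le0.
\end{equation}
So the expected time to reach $T^*$ is $O(n^3\ln(1/\eps))$. The chain is lazy and reversible, so at any fixed time after a visit to $T^*$ it is at $T^*$ with probability at least $0.99$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Torpid Mixing}
\label{sec:slow}

\subsection{Overview and Construction}

The tree $T^*$ has three large subtrees, and $T_0$ interleaves their leaves. A character with one substitution then gains essentially nothing from the internal edges of $T_0$ or of its neighbors. The best lengths for these edges are $O(\eps^2)$, and the trees are ranked by the characters with two substitutions. This leads to a parsimony problem in which internal edges count twice. We design $T^*$ so that most NNI moves from $T_0$ lose in this problem. The remaining moves at best tie, and we break the ties by the choice of the terminal lengths.

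Name the leaves $1,\dots,301$, in order,
\[ c_0,\ a_1,b_1,c_1,\ a_2,b_2,c_2,\ \dots,\ a_{100},b_{100},c_{100}. \]
Thus $a_i=3i-1$, $b_i=3i$ and $c_i=3i+1$. The \emph{end leaves} are $1,2,300,301$. Let $T_0$ be the caterpillar whose internal edge $j$, for $2\le j\le299$, separates $\{1,\dots,j\}$ from the other leaves. Its NNI neighbors are of two kinds. A \emph{swap} across $j$, where $3\le j\le298$, exchanges the leaves $j$ and $j+1$. Every other neighbor replaces edge $j$ by the edge above a \emph{new cherry}. This cherry is $\{j,j+1\}$, or $\{1,3\}$ for $j=2$, or $\{299,301\}$ for $j=299$.

The tree $T^*$ has a central vertex with three subtrees, whose leaf sets are the \emph{legs} $\cA=\{a_i\}$, $\cB=\{b_i\}$ and $\cC=\{c_i\}$. We identify an edge of $T^*$ with its \emph{clade}, the side away from the center. Write $[a_i,a_l]$ for $\{a_i,a_{i+1},\dots,a_l\}$, and similarly in the other legs. The \emph{interval clades} are
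\begin{gather*}
[a_i,a_{100}]\ \ (2\le i\le81),\qquad[b_1,b_i]\ \ (20\le i\le99),\\
[c_i,c_{70}]\ \ (1\le i\le30),\qquad[c_1,c_i]\ \ (71\le i\le99).
\end{gather*}
The smallest interval clade of a leg is its \emph{core}. Each core splits into its members of even index and its members of odd index, and these two clades are resolved arbitrarily. Finally, $\{c_0,c_{100}\}$ is a clade. This defines a binary tree. A clade is \emph{thin} if it is neither a leg nor an interval clade. A thin clade has at most $21$ members, no two of which are consecutive in their leg.

An edge $j$ of $T_0$ with $3\le j\le298$ is \emph{weak} if the leaves $j-1$ and $j+2$ both lie in a core, and \emph{strong} otherwise. The weak edges are
\[ 4,7,\dots,58;\qquad92,95,\dots,209;\qquad243,246,\dots,297. \]
Each leaf $v$ gets an exponent $\kappa_v$. For weak $j\le209$ put
\[ \kappa_{j-1}=\kappa_{j+1}=\lfloor j/3\rfloor,\qquad\kappa_j=\kappa_{j+2}=\lfloor j/3\rfloor+1. \]
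These assignments are consistent. Put $\kappa_v=\kappa_{302-v}$ for $242\le v\le299$, put $\kappa_v=-100$ for the end leaves, and put $\kappa_v=0$ for the remaining leaves. Note that $\kappa_v\le70$ for all $v$.

Let $\Lambda$ be a large constant and $\eta=\Lambda^{-100}$. A clade is \emph{faint} if it contains an end leaf. Define
\[ w_X=\begin{cases}\eta&\text{if $X$ is faint},\\ \Lambda^{\kappa_v}&\text{if }X=\{v\},\\ 100&\text{if }X=[c_1,c_{99}],\\ 1&\text{otherwise},\end{cases} \]
and $x^*_X=\eps w_X$. Rescaling $\eps$ at the end puts the $w_X$ in $(0,1)$. Let $D_v=\sum_{X\ni v}w_X$. Then $D_v/\Lambda^{\kappa_v}$ lies between $1$ and an absolute constant.

\subsection{Analyzing the Cut Cost}

A \emph{pattern} is a labeling of $T^*$ that gives the center color $0$ and cuts exactly two edges $X,Y$. We denote it by the character $y$ that it induces, and give it weight $w_y=w_Xw_Y$. There are nine patterns for each pair $\{X,Y\}$. A pattern is
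\begin{itemize}
\item \emph{faint} if $X$ or $Y$ is faint;
\item \emph{plain} if $X$ and $Y$ lie in different legs, receive the same color, and are not thin;
\item \emph{main} if it is plain and not faint, so that $X$ and $Y$ are interval clades;
\item \emph{idle} if it is neither plain nor faint.
\end{itemize}
The total weight of the main patterns is an absolute constant. That of the faint patterns is at most an absolute constant times $\Lambda^{-30}$. A pattern that is not faint gives all end leaves color $0$.

The \emph{cost} of a labeling of a tree $T$ is the number of cut terminal edges plus twice the number of cut internal edges. Its \emph{value} is the sum of $\kappa_v$ over the leaves $v$ whose edges are cut. Let $\cost_T(y)$ be the least cost of an extension of $y$, and call the extensions of that cost \emph{optimal}. They use only colors that occur in $y$. Let $\val_T(y)$ be the largest value of an optimal labeling. The \emph{zero labeling} gives all internal vertices color $0$.

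The next lemma says that $T_0$ beats each of its neighbors, first by cost and then by value.

\begin{lemma}\label{lem:comb}
Let $\Lambda$ be large enough, and let $T'$ be an NNI neighbor of $T_0$.
\begin{enumerate}
\item For an idle pattern, the zero labeling is optimal on $T_0$ and on $T'$. There is no other optimal labeling, unless $T'$ has a new cherry whose leaves share a nonzero color. In that case there is exactly one more, in which the vertex of the cherry takes this color.
\item One of the following holds.
\begin{itemize}
\item[(I)] $\sum_yw_y\,(\cost_{T'}(y)-\cost_{T_0}(y))>0$.
\item[(II)] The move is not across a strong edge, $\cost_{T'}(y)=\cost_{T_0}(y)$ for every pattern $y$, and $\sum_{y\ \mathrm{main}}w_y\,(\val_{T_0}(y)-\val_{T'}(y))\ge1$.
\end{itemize}
\end{enumerate}
\end{lemma}

We prepare the proof with three claims. On $T_0$ or a swap, a labeling divides the sequence of leaves into \emph{blocks}, the maximal runs of leaves whose neighbors have the same color. Consecutive blocks are separated by a \emph{switch}, that is, a cut internal edge. The first block contains the leaves $1,2$, and the last contains $300,301$.

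The \emph{saving} of a block of color $p$ is the number of its leaves of color $p$ minus the number of color $0$. The cost of a labeling equals the cost of the zero labeling, minus the total saving, plus twice the number of switches.

A block is an interval of $\{1,\dots,301\}$, possibly with one more leaf. So the numbers of its leaves in the three legs differ by at most two. For the set of leaves to the left of an internal edge, these numbers differ by at most one, with a single exception. At the new edge of the swap across $3i$, the numbers for $\cC,\cA,\cB$ are $i+1,i,i-1$.

\begin{claim}\label{claim:idle}
Let $T$ be $T_0$ or a swap, and let $y$ be a pattern that is not plain. If $y$ is idle, the zero labeling is the only optimal one. If $y$ is faint and $T$ is not the swap across $3$ or $298$, some labeling without switches is optimal.
\end{claim}

\begin{proof}
\emph{Case 1: $X$ and $Y$ lie in one leg.} No two leaves of nonzero color are adjacent in the sequence, so each block saves at most $1$. A block of nonzero color with at least $150$ leaves has negative saving. Hence a labeling with $r\ge1$ switches saves less than $2r$, and the zero labeling is the only optimum.

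\emph{Case 2: $X$ and $Y$ lie in different legs, both have color $1$, and $X$ is thin.} In a block of color $1$, let $\mathrm{ex}(X)$ be the number of members of $X$ minus the number of other members of its leg. Define $\mathrm{ex}(Y)$ likewise. Let $u_Y$ and $u_0$ count the leaves of the block in the leg of $Y$ and in the third leg. The saving is $\mathrm{ex}(X)+\mathrm{ex}(Y)-u_0$, where $\mathrm{ex}(X)\le1$ and $\mathrm{ex}(Y)\le u_Y$.

A block with two switches saves at most $3<4$. The block of all leaves has negative saving. By reflection, it remains to treat a first block that is followed by a switch. Here $\mathrm{ex}(X)\le0$ if $X$ misses the first member of its leg.

Let $y$ be idle. If $Y$ lies in $\cA$ or $\cC$, then it misses the first member of its leg, so $\mathrm{ex}(Y)\le u_Y-2$. If $Y$ lies in $\cB$, then $\mathrm{ex}(X)\le0$ and $u_Y-u_0\le1$. In both cases the saving is at most $1<2$.

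Let $y$ be faint. The saving is at most $2$ unless $u_Y-u_0=2$. This happens only for a swap across $3i$ with $X\subseteq\cA$. As $i\ge2$, the block contains $a_1$ and $a_2$. The clade $X$ either misses $a_1$ or equals $\{a_1\}$. So $\mathrm{ex}(X)\le0$, and the saving is again at most $2$.

\emph{Case 3: $X$ and $Y$ lie in different legs and have colors $1$ and $2$.} Number their legs $1$ and $2$, and the third leg $0$. Let $u_p$ count leaves in leg $p$. A block of color $p\ne0$ saves $u_p-u_0$, less a \emph{deficit} of $2$ for each leaf of color $0$ in leg $p$ and $1$ for each such leaf in leg $3-p$. Summing by parts, the total saving is
\[ d+\sum_{\text{switches from $p$ to $q$}}(u_p-u_q)\ -\ \text{total deficit}. \]
Here the counts are taken to the left of the switch, and $d$ is the size of the leg of the last color minus the size of leg $0$.

Each switch contributes at most $1$, except that one switch from the color of $\cC$ to the color of $\cB$ may contribute $2$. Also $d\le1$, with equality only if the last color is nonzero and is that of $\cC$. In that case the last switch, if there is one, contributes at most $1$. So no labeling with a switch costs less than the zero labeling.

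If $y$ is idle, the end leaves have color $0$. A first or last block of nonzero color then has deficit at least $1$, and the last block has deficit at least $2$ when $d=1$. Every other labeling apart from the zero labeling has $d=0$ and at least two switches. In all these cases the cost is strictly more than that of the zero labeling.
\end{proof}

Let $T'$ be a neighbor across $j$. The labelings of $T'$ that do not cut its new edge correspond to the labelings of $T_0$ that do not cut edge $j$. We call them \emph{common}. A plain pattern is \emph{crossing} if $T'$ is a swap and
\[ y(j-1)=y(j+1)\ne y(j)=y(j+2). \]
The next claim shows that among the plain patterns only the crossing ones can prefer $T'$.

\begin{claim}\label{claim:common}
Suppose that $T'$ has a new cherry, or that $y$ is plain and not crossing. Then some optimal labeling of $T'$ is common. If moreover $y$ is main and $j$ is not strong, a common optimal labeling attains $\val_{T'}(y)$. If $y$ is crossing, then $\cost_{T'}(y)\ge\cost_{T_0}(y)-1$.
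\end{claim}

\begin{proof}
Consider an optimal labeling of $T'$ that cuts the new edge.

Suppose $T'$ has a new cherry $\{v,v'\}$. Give the vertex of the cherry the color of its internal neighbor. This saves $2$ and costs at most $2$, so the result is optimal and common. It follows that $v$ and $v'$ both have the old color of the vertex, and that the value changes by $\kappa_v+\kappa_{v'}$. This is nonnegative when $j$ is weak. If $j=2$ and $y$ is main, the leaves $1,2,3$ would all have color $0$. Recoloring the internal neighbor with $0$ in the original labeling would save $3$ and cost at most $2$. So this case does not arise, and neither does $j=299$.

Suppose $T'$ is a swap, so that the leaves occur in the order $j-1,\,j+1,\,j,\,j+2$. Let the new edge be a switch from $p$ to $q$. By optimality $y(j+1)=p$ and $y(j)=q$, the leaf $j-1$ lies in the block of $j+1$, and $j+2$ lies in the block of $j$. Moving the switch by one place gives a common labeling at extra cost $1$. This proves the last assertion.

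If $y(j-1)=q$, recolor the neighbors of $j-1$ and $j+1$ with $q$. The cost does not increase, so the result is optimal and common. It cuts the edge of $j+1$ in place of the edge of $j-1$, and $\kappa_{j+1}=\kappa_{j-1}$ for weak $j$. If $y(j+2)=p$, argue in the same way with $j$ and $j+2$. If neither holds, $y$ is crossing.
\end{proof}

Finally we describe the optimal labelings of a main pattern on $T_0$. Call its nonzero color $1$. Give the leaves of color $1$ the sign $+1$ and the others $-1$, and let $S_i$ be the sum of the first $i$ signs. The \emph{overlap} is the interval from the first to the last pair of adjacent leaves of color $1$.

\begin{claim}\label{claim:block}
Suppose a main pattern has at least $20$ pairs of adjacent leaves of color $1$. Every optimal labeling of $T_0$ has exactly one block of color $1$, say $\{i+1,\dots,i'\}$. The optimal $i$ and $i'$ can be chosen independently. The optimal $i$ are those that minimize $S_i+2\cdot1_{i>0}$ among the indices $i\ne1$ before the middle of the overlap.
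\end{claim}

\begin{proof}
Inside the overlap the colors repeat as $1,1,0$, so an interval there has sum at least $-1$. With $p\ge20$ pairs, the overlap has sum $p+1$. An interval disjoint from the overlap has sum at most $1$.

In an optimal labeling, a block of color $1$ that has a switch has sum at least $2$, so it meets the overlap. A block of color $0$ between two such blocks would lie in the overlap and have sum at most $-4$, which is impossible. So there is one block of color $1$, and its sum is at least $p-3$. It therefore extends to both sides of the middle. Its saving less the cost of its switches is $(S_{i'}-2\cdot1_{i'<301})-(S_i+2\cdot1_{i>0})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comb}]
Part 1 follows from Claim \ref{claim:idle} and the recoloring of a cherry in Claim \ref{claim:common}. For part 2, let the move be across $j$. Every pattern that we name below has at least $20$ adjacent pairs of color $1$.

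\emph{Suppose $j$ is strong.} Then at least one interval clade $X$ separates $j-1$ from $j+2$. Every crossing main pattern consists of such an $X$ and an interval clade $Y$. This $Y$ contains $j$ if $X$ begins at $j+2$, and contains $j+1$ if $X$ ends at $j-1$. The table bounds the total weight of these $Y$. It also lists some other clades, which we call \emph{partners}, with their total weight.
\begin{center}\small
\begin{tabular}{l|l|c|l|c}
$j$ & $X$ & crossing & partners & weight\\ \hline
$3i$,\ \ $1\le i\le80$ & begins at $j+2$ & $\le80$ & $[c_1,c_{99}]$ & $100$\\
$3i-1$,\ \ $2\le i\le30$ & begins at $j+2$ & $\le29$ & $[b_1,b_l]$,\ $50\le l\le99$ & $50$\\
$3i+1$,\ \ $20\le i\le99$ & ends at $j-1$ & $\le80$ & $[c_1,c_{99}]$ & $100$\\
$3i-1$,\ \ $71\le i\le99$ & ends at $j-1$ & $\le29$ & $[a_l,a_{100}]$,\ $2\le l\le51$ & $50$
\end{tabular}
\end{center}
Consider a main pattern formed by $X$ and a partner. In the first two rows, the leaves $j-1,j,j+1,j+2$ have colors $0,0,1,1$, and the earlier leaves of color $1$ all lie in one leg. So $S$ has its unique minimum before the middle of the overlap at $j$. In the first row $S_j=-i-2$, and in the second $S_j=-i-1$. In both rows $S_j\le-3$, so by Claim \ref{claim:block} every optimal labeling of $T_0$ cuts edge $j$. The reflected argument gives the same conclusion in the last two rows. By Claim \ref{claim:common}, these patterns cost at least $1$ more on $T'$.

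The crossing patterns cost at most $1$ less on $T'$, and no other main or idle pattern costs less. By the table, these patterns together contribute at least $20$ to the sum in (I). The faint patterns contribute $O(\Lambda^{-30})$. Hence (I) holds.

\emph{Suppose $j$ is weak, or $j\in\{2,299\}$.} No plain pattern is crossing, because for weak $j$ only thin clades separate $j-1$ from $j+2$. Claims \ref{claim:idle} and \ref{claim:common} therefore give $\cost_{T'}(y)\ge\cost_{T_0}(y)$ for every pattern. If one of these inequalities is strict, then (I) holds. Otherwise Claim \ref{claim:common} gives $\val_{T'}(y)\le\val_{T_0}(y)$ for every main pattern. It remains to find one main pattern for which every optimal labeling of $T_0$ of largest value cuts edge $j$.

For weak $j=3i+1\le58$ use $[a_{i+1},a_{100}]$ and $[c_{i+1},c_{70}]$. For weak $j=3i-1$ use $[a_{i+1},a_{100}]$ and $[b_1,b_{99}]$. In both cases the leaves $j-1,\dots,j+4$ have colors $0,0,1,0,1,1$, and $S_j\le-4$. By Claim \ref{claim:block}, the left switch of an optimal labeling is edge $j$ or edge $j+2$. The first choice cuts the edge of leaf $j+2$ where the second cuts that of leaf $j+1$. Since $\kappa_{j+2}=\kappa_{j+1}+1$, the first has larger value. For weak $j=3i\ge243$, the reflected argument applies to $[b_1,b_i]$ and $[c_1,c_{i-1}]$.

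For $j=2$ use $[c_1,c_{99}]$ and $[b_1,b_{99}]$. The colors begin $0,0,1,1$. An optimal labeling cuts either edge $2$ or the edges of both leaves $1$ and $2$, and the second choice lowers the value by $200$. For $j=299$ use $[c_1,c_{99}]$ and $[a_2,a_{100}]$. Hence (II) holds.
\end{proof}

\subsection{Analyzing Likelihood to Second Order}

We now choose $\Lambda$ first, then a small $\gamma>0$, and then $\eps_0$. We write $o(1)$ for a quantity that the last two choices make arbitrarily small. Constants in $O(\cdot)$ may depend on $\Lambda$.

Each character in the data comes from a labeling of $T^*$. Shifting its colors modulo $4$ does not change $\ell$, so we may assume that the center has color $0$. By Chernoff bounds, the following hold with probability at least $1-\exp(-c\eps^2N)$ when $N\ge C\eps^{-2}$.
\begin{itemize}
\item Each of the three labelings that cut only $X$ occurs $(1\pm\gamma)\eps w_XN$ times.
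\item Each pattern $y$ occurs $(1\pm\gamma)\eps^2w_yN$ times.
\item At most $\gamma\eps^2N/\ln(1/\eps)$ of the labelings cut three or more edges.
\end{itemize}
For the last item, a binomial variable with mean $a=O(\eps^3N)$ exceeds $t>a$ with probability at most $(\eee a/t)^t$. We assume these bounds from now on.

The next lemma shows that the best lengths on a neighbor of $T_0$ are close to those of a star.

\begin{lemma}\label{lem:star}
Let $x$ maximize $\ell(T',\cdot)$ for an NNI neighbor $T'$ of $T_0$. Then $x_f=O(\eps^2)$ for each internal edge $f$, and the edge of each leaf $v$ has length $x_v=(1+o(1))D_v\eps$.
\end{lemma}

\begin{proof}
We have $\ell(T',x)\ge-N\ln4-O(\eps N\ln(1/\eps))$, as in \eqref{eq:range}. Every character has probability at most $1/4$, and most characters in the data are constant. So under $\mu_{T',x}$ any two leaves agree with probability $1-O(\eps\ln(1/\eps))$, and all lengths are $O(\eps\ln(1/\eps))$. This step applies to every topology, and also with $x_{\max}=1$, so the bound $x_{\max}$ does not affect any $\LL_T$.

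It follows that $\partial_f\ell\le0$ and $x_f\partial_f\ell=0$ for every edge $f$. The second condition reads
\begin{equation}\label{eq:EM}
\frac{3Nx_f}{1+3x_f}=\sum_{i=1}^N\nu_{y_i}(f\text{ is cut}).
\end{equation}
The constant characters, and those with two or more substitutions, contribute $O(\eps^2N)$. Hence all lengths are $O(\eps)$. For the character $y$ of the clade $\{v\}$ we have $\partial_v\ln Z_y\ge1/(x_v+O(\eps^2))$. So $\partial_v\ell\le0$ gives $x_v\ge(1-o(1))w_{\{v\}}\eps$.

Consider the character of a clade $X$ on $T'$, and count every cut edge once. View $T'$ as a path from which hang single leaves and possibly the new cherry. Moving the point of attachment from color $0$ to the color of $X$ saves $1$ for a leaf in $X$. It saves $0$ for a new cherry that meets $X$, and $-1$ for any other item. Between two items that save $1$ there is always one that saves $-1$. So a block saves at most $1$, which cannot pay for two switches. A first block saves $1$ only if $X=\cC$ and its leaves are $1,2,4$ in the swap across $3$, or $1,2,3,4$ in the tree with new cherry $\{2,3\}$. Last blocks are symmetric.

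Thus every labeling other than the zero labeling cuts more than $|X|$ edges, apart from at most one \emph{exceptional} labeling. Up to reflection, the exceptional labeling belongs to $X=\cC$, and it cuts two edges $g,g'$ in place of the edges of leaves $1$ and $4$. For the swap, one of $g,g'$ is internal and the other is the edge of leaf $2$. For the cherry, both are internal.

The zero labeling has weight $\Theta(\eps^{|X|})$, so the other nonexceptional labelings have total probability $O(\eps)$. Those that cut a given internal edge $f$ have probability $O(x_f)$. By \eqref{eq:EM}, $x_g,x_{g'}\le4\eta\eps$. The exceptional labeling has probability at most
\[ \frac{x_gx_{g'}}{x_1x_4}\le\frac{5\min\{x_g,x_{g'}\}}{\eps}. \]
For an internal edge $f$, equation \eqref{eq:EM} now gives $x_f\le(6\eta+O(\eps))x_f+O(\eps^2)$. So $x_f=O(\eps^2)$. The zero labeling then has probability $1-O(\eps)$ for every clade, and \eqref{eq:EM} gives $x_v=(1+o(1))D_v\eps$.
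\end{proof}

\subsection{Proof of Torpid Mixing: Theorem \ref{thm:slow}}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Let $T'$ and $x$ be as in Lemma \ref{lem:star}. Write $x_f=s_f\eps^2$ for the internal edges, so that $s_f=O(1)$. Let $x^0$ give $T_0$ the same terminal lengths as $x$, and internal lengths $\eps^2$. We bound
\[ \Xi=\frac{\ell(T',x)-\ell(T_0,x^0)}{\eps^2N}. \]

The normalizing factor in \eqref{eq:mu} contributes $894-3\sum_fs_f+o(1)$. The constant characters have $Z_y=1+O(\eps^3)$ on both trees, and contribute $o(1)$. A character with three or more substitutions gains $O(\ln(1/\eps))$ on $T'$, so together these contribute at most $o(1)$.

Next take the character of a clade $X$. A labeling other than the zero labeling cuts an internal edge or at least $200$ terminal edges. By the count in the proof of Lemma \ref{lem:star}, which also applies to $T_0$, we get $Z_y=(1+O(\eps^2))\prod_{v\in X}x_v$ on both trees. The only exception is a swap across $3$ or $298$, where the error is $O(\eps)$. These two edges are strong. So the characters with one substitution contribute $O(1)$ in case (I) of Lemma \ref{lem:comb}, and $o(1)$ in case (II).

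A pattern $y$ has $Z_y(T',x)=O(\eps^{\cost_{T'}(y)})$ and $Z_y(T_0,x^0)=\Theta(\eps^{\cost_{T_0}(y)})$. In case (I), therefore, $\Xi\le-\Omega(\ln(1/\eps))+O(1)\le-1$.

In case (II) the powers of $\eps$ cancel, and only the optimal labelings matter. Suppose first that $T'$ has a new cherry $\{v,v'\}$ obtained across a weak edge. Let $f_0$ be the edge above it and put $\tau=D_vD_{v'}\ge1$. By part 1 of Lemma \ref{lem:comb}, an idle pattern has
\[ \frac{Z_y(T',x)}{Z_y(T_0,x^0)}=1+\frac{s_{f_0}}{\tau}+o(1) \]
if $v$ and $v'$ share a nonzero color, and has ratio $1+o(1)$ otherwise. The leaves $v,v'$ lie in different legs. So the patterns of the first kind have $v\in X$ and $v'\in Y$, and their total weight is at most $3\tau$.

For a main or faint pattern, pair each optimal labeling that cuts $f_0$ with its recoloring from Claim \ref{claim:common}. This gives
\[ \frac{Z_y(T',x)}{Z_y(T_0,x^0)}\le C_2\,\Lambda^{\val_{T'}(y)-\val_{T_0}(y)}\Big(1+\frac{s_{f_0}}\tau\Big)\prod_{f\ne f_0}(1+s_f), \]
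where $C_2$ is an absolute constant. Let $\omega$ be an absolute upper bound on the total weight of these patterns. By (II), the powers of $\Lambda$ from the main patterns contribute at most $-\ln\Lambda+o(1)$ to $\Xi$. Those from the faint patterns contribute at most an absolute constant times $\Lambda^{-30}\ln\Lambda$. So, for an absolute constant $C_3$,
\begin{align*}
\Xi\le{}&-\ln\Lambda+C_3+\Big[(3\tau+\omega)\ln\Big(1+\frac{s_{f_0}}\tau\Big)-3s_{f_0}\Big]\\
&+\sum_{f\ne f_0}\big[\omega\ln(1+s_f)-3s_f\big]+o(1).
\end{align*}
The first bracket is largest at $s_{f_0}=\omega/3$, where it is at most $\omega^2/(3\tau)\le\omega^2$. Each of the other brackets is also at most $\omega^2$.

For the remaining neighbors in case (II), either there is no new cherry or it contains an end leaf. All idle patterns then have ratio $1+o(1)$, and the same bound holds with every internal edge in the sum and no first bracket. Since $C_3$ and $\omega$ do not depend on $\Lambda$, we can fix $\Lambda$ so that $\Xi\le-1$ in all cases. Thus
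\[ \LL_{T'}\le\LL_{T_0}-\eps^2N\qquad\text{for every NNI neighbor }T'. \]

We finish with a bottleneck argument, as in \cite{MV}. Our counts satisfy \eqref{eq:data} with $\eps\max_Xw_X$ in place of $\eps$. So part 3 of Theorem \ref{thm:fast} and \eqref{eq:laplace} provide a tree of larger weight than $T_0$. The set $S$ of states with topology $T_0$ therefore has stationary probability at most $1/2$.

An NNI chain can leave $S$ only for one of the $596$ neighboring topologies. By \eqref{eq:laplace}, their total stationary probability is at most $N^{O(1)}\exp(-\eps^2N)$ times that of $S$. This also bounds the stationary flow out of $S$. Using the indicator of $S$ as a test function gives $\Trel\ge N^{-O(1)}\exp(\eps^2N)$. Rescaling $\eps$ gives the theorem.
\end{proof}

\section{Discussion}
\label{sec:discussion}

{\bf Two NNI Moves:} With short branches and enough data, every wrong topology is improved by three NNI moves, and one move does not always suffice. We do not know whether two suffice. We also do not know the smallest tree with a strict local maximum in this regime, or whether one exists when all generating branches have equal length. The ratios between the lengths in our example are very large.

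{\bf Longer Branches and Other Models:} The condition $\eps\le cn^{-8}$ is needed only in Lemma \ref{lem:local}. Lemma \ref{lem:escape} needs only that $n^4\eps\ln(1/\eps)$ is small. The folding argument relies on the symmetry in \eqref{eq:mono} and on all pairs of colors behaving alike, so a general reversible model would need a further idea.

{\bf Diffuse Posteriors and Heated Chains:} In Theorem \ref{thm:fast} every edge of $T^*$ is supported by many characters. It would be valuable to allow edges with no substitutions at all, so that the posterior is spread over many topologies. Finally, our barriers have height about $\eps^2N$, while the gains behind them are of order $\eps N$. This gap suggests that Metropolis coupling restores rapid mixing with single NNI moves for all $N$. We have not proved this.

\end{document}
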